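\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand*\dx{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathfrak{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}_0}
\newcommand{\Jk}{\mathcal{J}_\kappa}
\newcommand{\dk}{\partial_1^\kappa}

\title{Sharp State Space Regularity for the Symbolic Recovery of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All-at-once methods learn a physical law together with the state that it governs. Morina, Scholl and Holler proved that such a method, based on symbolic networks, recovers an admissible law if the state space controls all inputs of the network in $L^\infty$. They conjectured that this requirement can be avoided.\\
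In this work, we determine how far it can be weakened in the Sobolev scale. Let the law involve $\kappa$ derivatives, let the states lie in $H^{\kappa+a,p}$, and let the PDE residual be measured in $H^{-s,q}$, in space dimension $d$. For networks that grow like polynomials of degree $D\ge2$, recovery is guaranteed if and only if
\[
a>0\quad\text{and}\quad a\ge\min(d,sq')\Big(\frac1p-\frac1D\Big),\qquad q'=\frac q{q-1}.
\]
For the ParFam architecture with exponential activation and $p=q=2$, the exact condition is that $a>0$ and either $a\ge s$ or $a>d/2$.\\
In particular, for residuals in a Lebesgue norm any $a>0$ suffices, for every architecture and in every dimension. For residuals of negative order the method can fail completely. With a supercritical odd degree and $L^1$-regularization, the learned laws converge to zero for all data, although the state is recovered and the residual tends to zero. This also happens in the class of networks for which the conjecture was argued.
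\end{abstract}

\section{Introduction}
Partial differential equations (PDEs) are increasingly inferred from observations, and the result is most useful when it is a short formula. Since the state of a system is rarely observed in full, it has to be estimated along with the law. The all-at-once approach minimizes a sum of a PDE residual, a data misfit and a regularizer over both unknowns. The estimated state may then contain fine structure that no measurement detects, and a nonlinear law can convert this structure into a macroscopic forcing term. The norm on the state space has to prevent this. A stronger norm, however, excludes more true states, so it matters how strong the norm has to be.

Morina, Scholl and Holler \cite{MSH} study the equation
\begin{equation}\label{pde}
\partial_tu(t,x)=f(t,\Jk u(t,x)),\qquad(t,x)\in(0,T)\times\Omega,\tag{$\mathcal E$}
\end{equation}
where $\Omega\subset\R^d$, the vector $\Jk u$ collects the spatial derivatives of order at most $\kappa$, and $f$ is a \emph{symbolic network}. Their main result \cite[Theorem 9]{MSH} says that, as the measurements become complete and exact, every limit of the learned laws satisfies \eqref{pde} with the true state. It assumes that the static state space embeds compactly in $W^{\kappa,p}(\Omega)$, and that the dynamic state space $\cV$ satisfies
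\begin{equation}\label{uniform}
\|\Jk v\|_{L^\infty((0,T)\times\Omega)}\le c\|v\|_{\cV}\qquad\text{for all }v\in\cV.
\end{equation}
These two embeddings are singled out in \cite{MSH} as the restrictive hypotheses, and \cite[Remark 15]{MSH} conjectures that \eqref{uniform} can be avoided.

\subsection{Scope and contributions}
We take states in $H^{\kappa+a,p}(\Omega)$ and residuals in $H^{-s,q}(\Omega)$. Thus $a\ge0$ counts the derivatives beyond those entering the law, and $s>0$ corresponds to imposing the PDE in weak form. Condition \eqref{uniform} forces $a>d/p$. We show that the true requirement is governed by the \emph{effective dimension}
\[
n:=\min(d,sq'),\qquad q'=q/(q-1).
\]
For architectures of degree $D\ge2$, the reconstruction theorem holds exactly when $a>0$ and $a\ge n(1/p-1/D)$ (Theorem \ref{th:degree}). For arbitrary architectures the threshold is $a=n/p$, and in Hilbert spaces we also decide the case of equality (Theorem \ref{th:general}). Table \ref{tab} gives examples.

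\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Residual norm}&\textbf{Degree $D\ge3$}&\textbf{Exponential ParFam}&\textbf{Forced by \eqref{uniform}}\\
\midrule
$L^2$&$a>0$&$a>0$&$a>3/2$\\
$H^{-1}$&$a\ge1-2/D$&$a\ge1$&$a>3/2$\\
$H^{-2}$&$a\ge3/2-3/D$&$a>3/2$&$a>3/2$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for recovery (middle columns), for $d=3$ and $p=q=2$.}
\label{tab}
\end{table}

We also describe the failure below the threshold. For a supercritical odd degree, the PDE residual has no influence on the optimal value, and the method returns the zero law whatever the data (Theorem \ref{th:collapse}). Finally, we answer the conjecture (Corollary \ref{cor:conj}). The continuity property proposed in \cite[Remark 15]{MSH} is false. Nevertheless \eqref{uniform} can be removed from the existence and reconstruction results when $s=0$, and it cannot simply be removed for any $s>0$.

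\subsection{Novelty}
The analysis in \cite{MSH} passes to the limit through continuity of the network as an operator on the state space. This cannot reach the threshold. For instance, let $d=D=3$, $s=1$ and $p=q=2$. If $1/3\le a<1/2$, recovery holds although the cube of a function in $H^a$ need not be locally integrable. Our proof uses the smallness of the residual itself to discard concentrations on sets of small capacity, and bounds the remaining ones by a Sobolev inequality with dimension $n$ in place of $d$. To our knowledge, no necessary condition on the state space was previously known for this problem.

\subsection{Organization}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:networks} recalls symbolic networks and states when the PDE constraint passes to weak limits. Section \ref{sec:learning} contains the main results. The positive statement of Section \ref{sec:networks} is proved in Appendix \ref{app:closed}, the counterexamples are built in Appendix \ref{app:examples}, and the main results are deduced in Appendix \ref{app:main}.

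\section{Related work}\label{sec:related}
\paragraph{All-at-once model learning.}
All-at-once regularization is analyzed in \cite{Kaltenbacher} and applied to learned nonlinearities in \cite{AHN,MH}. The closest results are those of \cite{MSH} and \cite{MH}. In \cite{MH}, well-posedness is obtained without higher state regularity for networks with affine layers and globally Lipschitz activations. Such networks grow at most linearly, so the concentration effects studied here do not arise. Symbolic networks, which include EQL \cite{EQL} and ParFam \cite{ParFam}, can grow much faster.

\paragraph{Residual minimization.}
Weak formulations are widely used in equation discovery \cite{MB}, and dual norms of residuals underlie minimal residual methods \cite{GHP,MSS}. Limitations of residual-based and neural solvers are studied in \cite{ETO,LZ,Zuazua}. Those works concern the solution of a given equation. In our examples the state is recovered correctly and the learned equation is wrong.

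\paragraph{Concentration and capacity.}
Our tools come from the theory of weak convergence for nonlinear PDEs. Test functions that avoid an exceptional set appear in the work of Brezis and Browder \cite{BB} and of DiPerna and Majda \cite{DM}. Our pointwise estimate is a variant of Hedberg's argument \cite{Hedberg}. For $n=d$ it reproduces the finitely many concentration points of Lions \cite{Lions}. The counterexamples use sparse periodic arrays as in Cioranescu and Murat \cite{CM}, the cancellation of an error by a small concentrated perturbation as in intermittent convex integration \cite{BV}, and a smooth version of Moser's functions \cite{Moser}.

\section{Symbolic networks}\label{sec:networks}
\subsection{Network design}
\paragraph{Architecture.}
Following \cite{MSH}, a symbolic network is a function
\[
\Sn^\theta(t,z)=r_{L+1}\big((\sigma_L\circ r_L\circ\dots\circ\sigma_1\circ r_1)(t,z),\,t,z\big),\qquad(t,z)\in\R\times\R^N,
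\]
where $N$ is the number of components of $\Jk u$. The \emph{base functions} $\sigma_i$ are fixed and continuous. Each component of $r_i$ is a quotient $P/Q$ of polynomials of degree at most $d_i\ge1$. We write $z_*$ for the input that receives $\dk u$, the $\kappa$-th derivative in $x_1$.

\paragraph{Parameterization.}
The vector $\theta$ lists all polynomial coefficients. It ranges over the closed set $\Theta$ on which every denominator has a coefficient vector of Euclidean norm one and satisfies $Q\ge\epsilon_0$ everywhere, with $\epsilon_0\in(0,1)$ fixed. The network is jointly continuous in $(\theta,t,z)$. Hence convergence of parameters implies locally uniform convergence of laws.

Let $\theta_0$ be the parameter with all numerators $0$ and all denominators $1$, so that $\Sn^{\theta_0}=0$. It is the unique minimizer of $\|\cdot\|_1$ on $\Theta$. Indeed, a Euclidean unit vector has $1$-norm at least one, with equality only if it has a single nonzero entry, and $Q(0)>0$ then forces $Q=1$.

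\begin{definition}[Degree]\label{def:degree}
An architecture has \emph{degree $D$} if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The function $\sigma_L$ is bounded, and $D=d_{L+1}$.
\item Every $\sigma_i$ grows at most linearly and has first component $y\mapsto y_1$, and $D=d_1\cdots d_{L+1}$.
\end{enumerate}
An \emph{exponential ParFam} is an architecture with $L=1$, $d_1\ge3$ and $d_2\ge2$ in which $\sigma_1$ has first component $y\mapsto e^{y_1}$.
\end{definition}

Case (a) covers trigonometric activations, and (b) covers deep networks with identity units. The default model in the experiments of \cite{MSH}, with cubic numerators and sine and exponential units, is an exponential ParFam. Its smaller denominator degree is immaterial, since we only use constant denominators to prove necessity.

\begin{lemma}\label{lem:degree}
Let the architecture have degree $D\ge2$. Then $|\Sn^\theta(t,z)|\le C(1+|z|)^D$, uniformly for $t\in[0,T]$ and $\theta$ in a bounded set. If $\xi$ is an affine function of $(t,z)$ and $j\in\{2,D\}$, then every neighborhood of $\theta_0$ contains some $\theta$ with $\Sn^\theta=\eta\xi^j$, where $0<\eta<1$.
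\end{lemma}
\begin{proof}
Since denominators are at least $\epsilon_0$, we have $|r_i(y)|\le C(1+|y|)^{d_i}$, which gives the bound. For the second claim, use the skip connection in case (a). In case (b), write $j=j_1\cdots j_{L+1}$ with $1\le j_i\le d_i$. Take $\varepsilon\xi^{j_1}$ as the first component of $r_1$, take $\varepsilon y_1^{j_i}$ as that of $r_i$ for $i\ge2$, and set all other components to zero.
\end{proof}

\subsection{Extension to function space}
We write $H^{\gamma,p}$ for the Bessel potential space on $\R^d$, with norm $\|\cdot\|_{\gamma,p}$, and $H^{\gamma,p}(\Omega)$ for the space of restrictions to $\Omega$.

\begin{assumption}[Space setup]\label{ass:spaces}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $\kappa\in\mathbb N_0$, $a,s\ge0$ and $1<p,q<\infty$. Set
\[
V=H^{\kappa+a,p}(\Omega),\qquad W=H^{-s,q}(\Omega).
\]
Let $\tilde V$ be a separable reflexive Banach space with $V\hookrightarrow\tilde V\hookrightarrow W\cap L^{p_0}(\Omega)$ for some $1<p_0\le p$, and set
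\[
\cV=L^2(0,T;V)\cap H^1(0,T;\tilde V),\qquad\cW=L^2(0,T;W).
\]
\end{assumption}

This assumption is in force throughout. If $a>0$, $q\le p$ and $\tilde V$ is $V$ or $L^p(\Omega)$, then these spaces satisfy every embedding required of them in \cite[Assumption 4]{MSH}, except possibly \eqref{uniform}. The PDE residual is
\[
E(u,\theta)=\int_0^T\big\|\partial_tu(t)-\Sn^\theta(t,\Jk u(t))\big\|_W^2\dx t\in[0,\infty].
\]
Here a measurable function has infinite norm unless it belongs to $L^1_{\rm loc}(\Omega)\cap W$. Thus $E(u,\theta)=0$ means that \eqref{pde} holds almost everywhere with $f=\Sn^\theta$.

\begin{proposition}[Closedness]\label{prop:closed}
Let $a>0$, and suppose that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The architecture has degree $D\ge2$, and $a\ge n(1/p-1/D)$.
\item Either $ap>n$, or $a=s$ and $p=q'$.
\end{enumerate}
If $u_k\rightharpoonup u$ in $\cV$, $\theta_k\to\theta$ in $\Theta$ and $E(u_k,\theta_k)\to0$, then $E(u,\theta)=0$.
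\end{proposition}
\begin{proof}See Appendix \ref{app:closed}.\end{proof}

Below these thresholds, perturbations of the state that vanish in the limit can generate a forcing term. We call a function \emph{smooth} if it extends to a $C^\infty$ function on the whole space.

\begin{proposition}[Hidden forcing]\label{prop:forcing}
Let $0<\eta<1$.
\begin{enumerate}[label=(\roman*)]
\item Let $D\ge2$ be an integer with $a<n(1/p-1/D)$. Let $u$ be smooth and $\varphi$ continuous on $[0,T]\times\overline\Omega$, with $\varphi\ge0$ if $D$ is even. Then there are smooth $u_k\to u$ in $\cV$ with
\[
(\dk u_k)^D\to(\dk u)^D+\varphi\quad\text{in }\cW.
\]
\item Let $ap<n$ and $j=1$, or let $p=q=2$, $a=d/2<s$ and $j=3$. Then there are smooth $w_k\to0$ in $V$ with $\eta\exp(\eta(\dk w_k)^j)\to1$ in $W$.
\item Let $a=0$. Then there are $w_k\rightharpoonup0$ in $V$ with $\eta(\dk w_k)^2=1$ almost everywhere.
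\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:examples}.\end{proof}

\section{Symbolic model learning}\label{sec:learning}
\subsection{Framework}
The learning problem of \cite{MSH} is to minimize, over $\cV\times\Theta$, the functional
\begin{equation}\label{minprob}
\cF^m(u,\theta)=\lambda^mE(u,\theta)+\mu^m\|K^mu-y^m\|_{\cY}^2+\|u\|_{\cV}^2+\cR(\theta).\tag{$\mathcal P^m$}
\end{equation}
We keep the hypotheses of \cite{MSH} on its ingredients.

\begin{assumption}[Data and regularization]\label{ass:data}\hfill
\begin{enumerate}[label=(\roman*)]
\item The operator $K^\dagger$ from $\cV$ to a Banach space $\cY$ is injective and weak-strong continuous. The operators $K^m:\cV\to\cY$ are weak-weak continuous, and $K^mu^m-K^\dagger u^m\to0$ whenever $(u^m)_m$ converges weakly.
\item The functional $\cR:\Theta\to[0,\infty]$ is coercive and lower semicontinuous.
\item There are $u^\dagger\in\cV$ and $\theta^\dagger\in\Theta$ with $E(u^\dagger,\theta^\dagger)=0$, $\cR(\theta^\dagger)<\infty$ and $\|y^m-K^mu^\dagger\|_{\cY}^2\le\delta(m)$.
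\item The weights are positive, $\lambda^m\to\infty$, $\mu^m\to\infty$ and $\mu^m\delta(m)\to0$.
\end{enumerate}
\end{assumption}

We call $\theta$ \emph{admissible} if $E(u^\dagger,\theta)=0$. Without \eqref{uniform} the infimum need not be attained. We therefore consider \emph{almost minimizers}, that is, sequences with $\cF^m(u^m,\theta^m)-\inf\cF^m\to0$. They always exist, and they include any sequence of exact minimizers. The next lemma is the part of \cite[Theorem 9]{MSH} that does not depend on regularity.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{ass:data}, almost minimizers satisfy $u^m\rightharpoonup u^\dagger$ and $E(u^m,\theta^m)\to0$, and $(\theta^m)_m$ is bounded. For every accumulation point $\tilde\theta$ and every admissible $\theta$,
\begin{equation}\label{energy}
\|u^\dagger\|_{\cV}^2+\cR(\tilde\theta)\le\limsup_{m\to\infty}\,(\inf\cF^m)\le\|u^\dagger\|_{\cV}^2+\cR(\theta).
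\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{definition}[Consistency]
An architecture is \emph{consistent} for the spaces of Assumption \ref{ass:spaces} if, whenever Assumption \ref{ass:data} holds, every accumulation point $\tilde\theta$ of the parameters of any sequence of almost minimizers is admissible.
\end{definition}

By Lemma \ref{lem:basic}, consistency yields all conclusions of \cite[Theorem 9]{MSH}: the state is recovered, and subsequences of the laws converge locally uniformly to admissible laws with regularization-minimizing parameters. If only one law is admissible, the whole sequence converges to it.

\subsection{Main results}
\begin{theorem}[Polynomial growth]\label{th:degree}
An architecture of degree $D\ge2$ is consistent if and only if
\[
a>0\qquad\text{and}\qquad a\ge\min(d,sq')\Big(\frac1p-\frac1D\Big).
\]
\end{theorem}

\begin{theorem}[Arbitrary growth]\label{th:general}
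If $ap>n$, every architecture is consistent. If $ap<n$, no exponential ParFam is consistent. For $p=q=2$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every architecture is consistent;
\item some exponential ParFam is consistent;
\item $a>0$, and either $a\ge s$ or $a>d/2$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th:degree} and \ref{th:general}]See Appendix \ref{app:main}.\end{proof}

The conditions do not involve $\tilde V$. Hence additional regularity of the time derivative is not needed and does not help. Our examples of inconsistency use complete, noiseless measurements and $\cR=\alpha\|\cdot\|_1$, and in them \emph{every} sequence of almost minimizers fails. If $a>0$, any weight $\alpha>0$ works. If $a=0$, we take $\alpha$ large.

As an illustration, consider second-order laws and an $L^2$ residual. The space $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ of parabolic maximal regularity is insufficient already for quadratic networks. Replacing $H^2$ by $H^{2+a}$ with any $a>0$ suffices for all networks in all dimensions.

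The next result shows that failure is not confined to special data.

\begin{theorem}[Collapse to the zero law]\label{th:collapse}
Let $D\ge3$ be odd with $a<n(1/p-1/D)$. Suppose that the architecture has degree $D$ or that $d_{L+1}\ge D$. Let Assumption \ref{ass:data} hold with norm-continuous $K^m$ and $\cR=\alpha\|\cdot\|_1$, $\alpha>0$. Then, for every $m$,
\begin{equation}\label{collapse}
\inf\cF^m=\inf_{u\in\cV}\big(\mu^m\|K^mu-y^m\|_{\cY}^2+\|u\|_{\cV}^2\big)+\alpha\|\theta_0\|_1 .
\end{equation}
Moreover, the following holds.
\begin{enumerate}[label=(\roman*)]
\item Every sequence of almost minimizers satisfies $\Sn^{\theta^m}\to0$ locally uniformly.
\item If $\partial_tu^\dagger\ne0$, then \eqref{minprob} has no minimizer once $m$ is large.
\item Fix $m$ and restrict the state to polynomials in $(t,x)$ of degree at most $k$. Then minimizers exist, and their laws tend to zero locally uniformly as $k\to\infty$.
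\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

By Lemma \ref{lem:basic}, the states in (i) converge weakly to the true state, the residuals tend to zero and the parameters stay bounded. None of these facts therefore certifies the learned law. Part (iii) shows that exact minimizers exhibit the same collapse when the discretization is refined.

\subsection{Consequences for the conjecture}
Let $\Theta_1\subset\Theta$ consist of the parameters for which every quotient $P/Q$ satisfies $\deg Q\le\deg P\le\deg Q+1$. For this class, \cite[Remark 15]{MSH} sketches an argument that $(\theta,u)\mapsto\Sn^\theta(\cdot,\Jk u)\in\cW$ remains weak-strong continuous without \eqref{uniform}.

\begin{corollary}\label{cor:conj}\hfill
\begin{enumerate}[label=(\roman*)]
\item If $s=0$ and $a>0$, then every architecture is consistent, and \eqref{minprob} has a minimizer under Assumption \ref{ass:data}.
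\item Let $p=q=2$, $d_{L+1}\ge3$ and $0<a<d/6$. For every $s\ge0$, the map $(\theta,u)\mapsto\Sn^\theta(\cdot,\Jk u)\in\cW$ is discontinuous for the norm topology of $\Theta_1\times\cV$, even when restricted to smooth states.
\item If moreover $a<n/6$, then under the hypotheses of Theorem \ref{th:collapse} on the data, \eqref{collapse} and part (i) of that theorem remain true when the minimization is restricted to $\cV\times\Theta_1$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The sketch in \cite{MSH} breaks down because Lipschitz constants are not locally bounded on $\Theta_1$. That of $\eta z^3/(1+\varepsilon z^2)$ is of order $\eta/\varepsilon$.

\section{Conclusions}
We have determined the Sobolev regularity needed for the all-at-once recovery of symbolic laws.
\begin{enumerate}[label=\arabic*),leftmargin=0.5cm]
\item \textbf{Compactness:} Some regularity beyond the order of the law is necessary as soon as quadratic terms are available. For Lebesgue residuals it is also sufficient.
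\item \textbf{Critical degree:} For weak residuals, the degree of the network must not exceed the Sobolev exponent of $H^{a,p}$ in dimension $\min(d,sq')$.
\item \textbf{Collapse:} A supercritical odd monomial with an arbitrarily small coefficient explains all data, so $L^1$-regularization selects the zero law.
\end{enumerate}
We have not decided when the infimum is attained for $s>0$ in the consistent range. We have also not classified the borderline $ap=n$ for superpolynomial growth outside Hilbert spaces, nor treated time derivatives that are only distributions.

\appendix
\section{Closedness of the PDE constraint}\label{app:closed}
We use the Sobolev and Rellich embeddings, the maximal theorem, Vitali's covering lemma, the Aubin--Lions lemma \cite[Lemma 7.7]{Roubicek}, and the following facts from \cite{AH}. For $0<\gamma<d$, the Bessel kernel $G_\gamma$ is positive, has integral one, decays exponentially, and is comparable to $|x|^{\gamma-d}$ on bounded sets. One has $\|G_\gamma*h\|_{\gamma,p}=\|h\|_{L^p}$ and $\|F\|_{-\gamma,p}=\|G_\gamma*F\|_{L^p}$.

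Fix a smooth $\Phi:\R\to[0,1]$ with $\Phi=0$ on $(-\infty,1/2]$ and $\Phi=1$ on $[1,\infty)$. The smooth truncation theorem \cite[Theorem 3.3.3]{AH} gives, for all $0<\gamma<d$ and $1<p<\infty$,
\begin{equation}\label{trunc}
\|\Phi(G_\gamma*h)\|_{\gamma,p}\le C\|h\|_{L^p}\qquad\text{for all nonnegative }h\in L^p(\R^d).
\end{equation}
Finally, let $F\in L^1_{\rm loc}(\Omega)\cap W$, and let $\zeta\in H^{s,q'}\cap L^\infty$ have compact support in $\Omega$. Mollifying $\zeta$ and using dominated convergence shows that
\begin{equation}\label{testing}
\Big|\int_\Omega F\zeta\dx x\Big|\le\|F\|_W\|\zeta\|_{s,q'}.
\end{equation}

\paragraph{Cutoff functions.}
The main step is to remove the concentrations of a function in $H^{a,p}$ by a cutoff that can be used in \eqref{testing}. In case (A) of Proposition \ref{prop:closed}, let $\Gamma(y)=(1+y)^D$. In case (B), let $\Gamma:[0,\infty)\to[0,\infty)$ be any nondecreasing function.

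\begin{lemma}\label{lem:cutoff}
Let $a>0$, and let (A) or (B) hold. For all $R,\varepsilon>0$ there is $M$ with the following property. For every $v\in H^{a,p}(\R^d;\R^N)$ with $\|v\|_{a,p}\le R$, there is $\chi:\R^d\to[0,1]$ such that
\[
\|\chi\|_{s,q'}\le M,\qquad\|\chi\|_{L^1}\le\varepsilon,\qquad\int_{\{|v|>M\}}(1-\chi)\,\Gamma(|v|)\dx x\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The property is preserved when $M$ is increased. If $ap>d$, then $v$ is bounded and we take $\chi=0$. If $s=0$, we take $\chi=\mathbf 1_{\{|v|>M\}}$ and use Chebyshev's inequality. So let $ap\le d$ and $s>0$.

Suppose that (A) holds and (B) does not, so that $ap\le n$. Lowering $a$ or raising $D$ only strengthens the claim. We lower $a$ slightly if $ap=n$, and then raise $D$ to a real number, so that
\begin{equation}\label{critical}
a=n(1/p-1/D),\qquad p<D<\infty .
\end{equation}
In all cases, $|v|\le G_a*h$ for some $h\ge0$ with $\|h\|_{L^p}\le R$.

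If $a=s$ and $p=q'$, take $\chi=\Phi(G_a*h/M)$. It equals one on $\{|v|>M\}$, and $\|\chi\|_{L^1}\le(2R/M)^p$. By \eqref{trunc}, $\|\chi\|_{s,q'}\le CR/M$. Thus a large $M$ works. It remains to treat the case $ap>n$ and the case \eqref{critical}.

\textbf{The exceptional set.} For $\tau,\ell\in(0,1)$, to be chosen in this order, let
\[
Z=\Big\{x\in\R^d:\ \int_{B(x,\varrho)}h^p\dx y>\tau^p\varrho^{d-n}\ \text{ for some }0<\varrho\le\ell\Big\}.
\]
Let $h^*$ be the maximal function of $h$. For $x\notin Z$ and $\varrho\le\ell$, the mean of $h$ over $B(x,\varrho)$ is at most $h^*(x)$, and at most $C\tau\varrho^{-n/p}$ by H\"older's inequality. We split $G_a$ into dyadic annuli inside $B(0,\ell)$ and a remainder, which lies in $L^{p'}$. This gives, for almost every $x\notin Z$,
\begin{equation}\label{hedberg}
|v(x)|\le C_\ell R+C\sum_{\varrho=2^{-j}\ell,\ j\ge0}\varrho^a\min\big(\tau\varrho^{-n/p},h^*(x)\big).
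\end{equation}
Here and below, $C$ does not depend on $\tau$, $\ell$ or $v$.

If $ap>n$, the sum is bounded by a constant. We take $\tau=1/2$, and then $\{|v|>M\}\setminus Z$ is a null set for $M\ge C_\ell R+C$.

In case \eqref{critical} we have $0<a<n/p$. Splitting the sum at $\varrho=(\tau/h^*(x))^{p/n}$ gives two geometric series, each bounded by $C\tau^{1-p/D}h^*(x)^{p/D}$. For $M\ge\max(1,2C_\ell R)$, it follows from \eqref{hedberg} that
\[
\int_{\{|v|>M\}\setminus Z}(1+|v|)^D\dx x\le C\tau^{D-p}\int(h^*)^p\dx x\le C\tau^{D-p}R^p .
\]
We fix $\tau$ so that the right-hand side is at most $\varepsilon$.

\textbf{Covering the exceptional set.} It now suffices to find $\chi$ with $\chi=1$ on $Z$ that satisfies the first two bounds. By Vitali's lemma there are disjoint balls $B_i=B(x_i,\varrho_i)$, each satisfying the inequality in the definition of $Z$, such that $\varrho_i\le\ell$ and $Z\subset\bigcup_iB(x_i,5\varrho_i)$. Hence
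\[
\sum_i\varrho_i^{d-n}\le A:=(R/\tau)^p .
\]
If $n=d$, there are at most $A$ balls. Take $\beta\in C_c^\infty(\R^d;[0,1])$ with $\beta=1$ on $B(0,5)$, and set
\[
\chi(x)=1-\prod_i\big(1-\beta((x-x_i)/\ell)\big).
\]
Then $\|\chi\|_{L^1}\le CA\ell^d$, and $\|\chi\|_{s,q'}$ is bounded in terms of $A$ and $\ell$.

If $n<d$, then $s<sq'=n<d$. Let $H=C_0\sum_i\varrho_i^{-s}\mathbf 1_{B_i}$. On $B(x_i,5\varrho_i)$ we have $G_s*H\ge cC_0\varrho_i^{-s}\varrho_i^d(6\varrho_i)^{s-d}$, which is at least one for a suitable constant $C_0$. Set $\chi=\Phi(G_s*H)$. From \eqref{trunc} and $\Phi(y)\le2y$ for $y\ge0$, we get
\[
\|\chi\|_{s,q'}^{q'}\le C\sum_i\varrho_i^{d-sq'}\le CA,\qquad\|\chi\|_{L^1}\le C\sum_i\varrho_i^{d-s}\le CA\ell^{n-s}.
\]
In both cases we choose $\ell$ small and finally $M$ large, independently of $v$.
\end{proof}

\paragraph{Passing to the limit.}
We first argue at a fixed time.

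\begin{lemma}\label{lem:static}
Let $a>0$, and let (A) or (B) hold. Let $(v_k)_k$ be bounded in $H^{a,p}(\Omega;\R^N)$ and converge to $v$ in measure. Let the continuous functions $g_k:\R^N\to\R$ converge locally uniformly to $g$, with $|g_k(z)|\le C(1+|z|)^D$ in case (A). If $(F_k)_k$ is bounded in $L^{p_0}(\Omega)$ and $\|F_k-g_k(v_k)\|_W\to0$, then $F_k\rightharpoonup g(v)$ in $L^{p_0}(\Omega)$.
\end{lemma}
\begin{proof}
It suffices to show that $F=g(v)$ whenever $F_k\rightharpoonup F$ along a subsequence. In case (B), put $\Gamma(y)=\sup_k\sup_{|z|\le y}|g_k(z)|$, which is finite.

Fix $0<\varepsilon<1$. Apply Lemma \ref{lem:cutoff} to extensions of the $v_k$ that are bounded in $H^{a,p}$. We obtain $M\ge1/\varepsilon$ and cutoffs $\chi_k$. Along a further subsequence, $\chi_k$ converges weakly-$*$ in $L^\infty(\Omega)$ to some $\chi\ge0$ with $\|\chi\|_{L^1}\le\varepsilon$. Choose $\vartheta\in C_c(\R^N;[0,1])$ with $\vartheta(z)=1$ for $|z|\le M$.

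Let $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$. The functions $(1-\chi_k)\phi$ are bounded in $H^{s,q'}$, so \eqref{testing} gives
\[
\int_\Omega(F_k-g_k(v_k))(1-\chi_k)\phi\dx x\to0 .
\]
By H\"older's inequality and Lemma \ref{lem:cutoff},
\[
\int_\Omega|F_k|\chi_k\dx x\le C\varepsilon^{1-1/p_0},\qquad\int_\Omega(1-\vartheta(v_k))\,|g_k(v_k)|\,(1-\chi_k)\dx x\le C\varepsilon,
\]
with $C$ independent of $\varepsilon$. Also $(\vartheta g_k)(v_k)\to(\vartheta g)(v)$ in $L^1(\Omega)$ by bounded convergence. Letting $k\to\infty$ and then taking the supremum over $\phi$, we obtain
\[
\|F-(1-\chi)(\vartheta g)(v)\|_{L^1(\Omega)}\le C\varepsilon^{1-1/p_0}.
\]
As $\varepsilon\to0$, the function $(1-\chi)(\vartheta g)(v)$ tends to $g(v)$ in measure. Hence $F=g(v)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Since $a>0$, the Aubin--Lions lemma gives $u_k\to u$ in $L^2(0,T;W^{\kappa,p}(\Omega))$. Pass to a subsequence such that, for almost every $t$, we have $\Jk u_k(t)\to\Jk u(t)$ in $L^p$ and the residual at time $t$ tends to zero in $W$. Put
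\[
F(t)=\Sn^\theta(t,\Jk u(t)),\qquad b_k(t)=\|u_k(t)\|_V+\|\partial_tu_k(t)\|_{L^{p_0}}.
\]
The sequence $(b_k)_k$ is bounded in $L^2(0,T)$, so $b=\liminf_kb_k$ lies in $L^2(0,T)$ by Fatou's lemma.

For almost every $t$, Lemmas \ref{lem:degree} and \ref{lem:static} show that $\partial_tu_k(t)\rightharpoonup F(t)$ in $L^{p_0}(\Omega)$ along every subsequence on which $b_k(t)$ is bounded. In particular, $\|F(t)\|_{L^{p_0}}\le b(t)$. For $\phi\in C_c^\infty((0,T)\times\Omega)$, set
\[
X_k(t)=\int_\Omega(\partial_tu_k(t)-F(t))\phi(t)\dx x,\qquad\text{so that }|X_k|\le C(b_k+b).
\]
For every $R$, we have $X_k\mathbf 1_{\{b_k\le R\}}\to0$ almost everywhere, and thus in $L^1(0,T)$ by dominated convergence. By the Cauchy--Schwarz and Chebyshev inequalities, $\int_{\{b_k>R\}}|X_k|\dx t\le C/R$. Therefore $\int_0^TX_k\dx t\to0$. Since $\partial_tu_k\to\partial_tu$ in distributions, we conclude that $\partial_tu=F$.
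\end{proof}

\section{Construction of hidden forcing terms}\label{app:examples}
We begin with a criterion that upgrades convergence in distributions to convergence in $W$.

\begin{lemma}\label{lem:compact}
Let $0<\nu<n$ and $A>0$. The functions $F\in L^1(\Omega)$ with
\begin{equation}\label{morrey}
\int_{\Omega\cap B(x,\varrho)}|F|\dx y\le A\varrho^{d-\nu}\qquad\text{for all }x\in\R^d,\ 0<\varrho\le1,
\end{equation}
form a relatively compact subset of $W$.
\end{lemma}
\begin{proof}
Extend $F$ by zero and choose $\gamma$ with $\nu<\gamma q'<n$, so that $\gamma<\min(s,d)$. As a function of $x$, the mean of $|F|$ over $B(x,\varrho)$ has $L^1$-norm at most $C$ and $L^\infty$-norm at most $C\varrho^{-\nu}$. Its $L^q$-norm is thus at most $C\varrho^{-\nu/q'}$. A dyadic splitting of $G_\gamma$ gives
\[
\|G_\gamma*F\|_{L^q}\le C+C\sum_{j\ge0}2^{-j\gamma}2^{j\nu/q'}<\infty .
\]
So the set is bounded in $H^{-\gamma,q}(\Omega)$, which embeds compactly in $W$.
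\end{proof}

We also use the following elementary fact. If functions are $\ell\mathbb Z^d$-periodic, have mean $c$ and have uniformly bounded mean modulus, then they converge to $c$ in distributions as $\ell\to0$.

\paragraph{The profile.}
There is $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ such that $\omega=\dk\psi$ satisfies
\begin{equation}\label{profile}
|\omega|\le1,\qquad\omega=1\text{ near }0,\qquad c_D:=\int\omega^D\dx x>0\ \text{ for all integers }D\ge2 .
\end{equation}
To see this, take $\beta\in C_c^\infty((-\frac14,\frac14);[0,1])$ equal to one near $0$. Take $e_0,\dots,e_{\kappa-1}\in C_c^\infty((\frac14,\frac12))$ with $\int y^ie_j\dx y=\delta_{ij}$ for $0\le i,j<\kappa$, and set
\[
\omega_0(y)=\beta(y/\varepsilon)-\sum_{j<\kappa}e_j(y)\int x^j\beta(x/\varepsilon)\dx x .
\]
The moments of $\omega_0$ of order below $\kappa$ vanish, so $\omega_0=\psi_0^{(\kappa)}$ with $\psi_0\in C_c^\infty((-\frac12,\frac12))$. The sum is $O(\varepsilon)$, and its support is disjoint from that of the first term. For small $\varepsilon$ we get $|\omega_0|\le1$ and $\int\omega_0^D\ge c\varepsilon-C\varepsilon^2>0$. Then $\psi(x)=\psi_0(x_1)\beta(x_2)\cdots\beta(x_d)$ satisfies \eqref{profile}.

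\paragraph{Arrays of spikes.}
Fix $0<\nu<n$. For $0<r<1$, let $\ell=r^{1-\nu/d}$. Then $(r/\ell)^d=r^\nu$, and $\ell\to0$ as $r\to0$. Define
\[
\Psi_r(x)=r^\kappa\sum_{y\in\ell\mathbb Z^d}\psi\Big(\frac{x-y}r\Big),\qquad\omega_r=\dk\Psi_r,\qquad S_r=\ell\mathbb Z^d+\Big(-\frac r2,\frac r2\Big)^d .
\]
The summands have disjoint supports, and $O(\ell^{-d})$ of them meet $\Omega$. For each integer $j\ge0$, the sum of these has $W^{j,p}(\R^d)$-norm at most $C_jr^{\kappa-j+\nu/p}$. Interpolation gives
\begin{equation}\label{spikenorm}
\|\Psi_r\|_V\le Cr^{\nu/p-a}.
\end{equation}
A ball of radius $\varrho\le1$ meets $S_r$ in measure at most $C\min(\varrho,r)^d$ if $\varrho\le\ell$, and at most $Cr^\nu\varrho^d$ otherwise. Both quantities are at most $Cr^\nu\varrho^{d-\nu}$. Hence
\begin{equation}\label{spikemorrey}
1+r^{-\nu}\mathbf 1_{S_r}\ \text{ satisfies \eqref{morrey} with $A$ independent of $r$.}
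\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:forcing}]
\textbf{Part (i).} Choose $\nu<n$ with $a<\nu(1/p-1/D)$. For a smooth function $b(t,x)$, let $w_r=r^{-\nu/D}b\,\Psi_r$. By \eqref{spikenorm}, $w_r$ and $\partial_tw_r$ tend to zero in $V$, uniformly in $t$. So $w_r\to0$ in $\cV$.

The function $w_r$ is supported in $S_r$. There, Leibniz' rule gives $\dk(u+w_r)=r^{-\nu/D}(b\,\omega_r+o(1))$. Therefore, with $o(1)$ uniform on $[0,T]\times\overline\Omega$,
\[
(\dk(u+w_r))^D-(\dk u)^D=r^{-\nu}b^D\omega_r^D+o(1)\,r^{-\nu}\mathbf 1_{S_r}.
\]
The periodic function $r^{-\nu}\omega_r^D$ has mean $c_D$ and mean modulus at most one. So, for each $t$, the right-hand side tends to $c_Db^D$ in distributions. By \eqref{spikemorrey} and Lemma \ref{lem:compact}, it converges in $W$ and is bounded there uniformly in $t$ and $r$. It thus converges in $\cW$.

Finally, $(\varphi/c_D)^{1/D}$ is real and continuous, so $\varphi$ is a uniform limit of functions $c_Db^D$ with smooth $b$. A diagonal sequence proves the claim.

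\textbf{Part (ii) for $ap<n$.} Choose $ap<\nu<n$. The mean of $\eta\exp(h\omega_r)$ over a period equals $\eta<1$ at $h=0$ and tends to infinity as $h\to\infty$. Choose $h_r>0$ so that $F_r=\eta\exp(h_r\omega_r)$ has mean one. Since $\omega=1$ near $0$, we have $c\eta r^\nu e^{h_r}\le1$. Together with $\omega\le1$, this gives
\[
0\le F_r\le1+Cr^{-\nu}\mathbf 1_{S_r},\qquad h_r\le C(1+|\log r|).
\]
By \eqref{spikemorrey} and Lemma \ref{lem:compact}, $F_r\to1$ in $W$. By \eqref{spikenorm}, $w_r=\eta^{-1}h_r\Psi_r\to0$ in $V$, and $F_r=\eta\exp(\eta\dk w_r)$.

\textbf{Part (ii) for $p=q=2$ and $a=d/2<s$.} Let $\Lambda_k(x)=\sum_{i=1}^k2^{-i\kappa}\psi(2^ix)$. Then $\dk\Lambda_k=k$ on a ball of radius $c2^{-k}$. The Fourier transforms $\hat\Lambda_k$ are uniformly bounded. Since $\hat\psi$ is a Schwartz function,
\[
|y|^{\kappa+d}|\hat\Lambda_k(y)|\le\sum_{i=1}^k|2^{-i}y|^{\kappa+d}|\hat\psi(2^{-i}y)|\le C\sum_{i=1}^k\min\Big(\frac{|y|}{2^i},\frac{2^i}{|y|}\Big)\le C\min\Big(1,\frac{2^k}{|y|}\Big).
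\]
It follows that
\[
\|\Lambda_k\|_{\kappa+d/2,2}^2\le C+C\int_{|y|>1}|y|^{-d}\min(1,2^k/|y|)^2\dx y\le Ck .
\]
Fix $0<\ell<1$, and let $P_k$ be the $\ell\mathbb Z^d$-periodization of $\ell^\kappa\Lambda_k(\cdot/\ell)$. Then $\|P_k\|_V\le C_\ell k^{1/2}$. The mean of $\eta\exp(\eta(h\dk P_k)^3)$ is $\eta$ at $h=0$, and at least $c\eta2^{-kd}\exp(\eta k^{6/5})$ at $h=k^{-3/5}$. For large $k$ it therefore equals one at some $h\in(0,k^{-3/5})$. Taking $k$ large enough, $w_\ell=hP_k$ satisfies $\|w_\ell\|_V\le C_\ell k^{-1/10}\le\ell$.

The functions $\eta\exp(\eta(\dk w_\ell)^3)$ are positive and $\ell\mathbb Z^d$-periodic with mean one. As $\ell\to0$, they are bounded in $L^1(\Omega)$ and tend to $1$ in distributions. Since $s>d/2$, the space $L^1(\Omega)$ embeds compactly in $W$, which gives convergence in $W$.

\textbf{Part (iii).} This is the classical sawtooth. Taking antiderivatives of mean zero $\kappa$ times, we obtain a periodic $\zeta\in W^{\kappa,\infty}(\R)$ with $\zeta^{(\kappa)}(y)=\operatorname{sign}\sin y$. The functions $w_k(x)=\eta^{-1/2}k^{-\kappa}\zeta(kx_1)$ are bounded in $V=W^{\kappa,p}(\Omega)$ and tend to zero in distributions, hence weakly. They satisfy $\eta(\dk w_k)^2=1$ almost everywhere.
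\end{proof}

\section{Proofs of the main results}\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
We follow \cite{MSH}. For admissible $\theta$, we have $\cF^m(u^\dagger,\theta)\le\mu^m\delta(m)+\|u^\dagger\|_{\cV}^2+\cR(\theta)$. This gives the second inequality in \eqref{energy}. With $\theta=\theta^\dagger$, it shows that $(u^m,\theta^m)_m$ is bounded, that $E(u^m,\theta^m)\to0$ and that $K^mu^m-y^m\to0$.

Assumption \ref{ass:data} gives $y^m\to K^\dagger u^\dagger$. It also gives $K^mu^m\to K^\dagger\tilde u$ along any subsequence with $u^m\rightharpoonup\tilde u$. By injectivity $\tilde u=u^\dagger$, so the whole sequence converges weakly to $u^\dagger$. Lower semicontinuity yields the first inequality in \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:degree} and \ref{th:general}]
\textbf{Sufficiency.} By Lemma \ref{lem:basic} and Proposition \ref{prop:closed}, the architecture is consistent if $a>0$ and (A) or (B) holds. This covers all the sufficient conditions. In particular, for $p=q=2$, condition (iii) of Theorem \ref{th:general} implies $2a>n$ or $a=s$.

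\textbf{Necessity.} For $p=q=2$, condition (iii) fails only if $a=0$, or $2a<n$, or $a=d/2<s$. It therefore suffices to disprove consistency in the four cases listed below.

Let $u^\dagger(t,x)=t$, which solves \eqref{pde} with the representable law $f=1$. Let $K^m=K^\dagger$ be any injective, weak-strong continuous operator, for instance the compact embedding into $L^2(0,T;H^{-1,p_0}(\Omega))$. Let $y^m=K^\dagger u^\dagger$ and $\cR=\alpha\|\cdot\|_1$. The admissible parameters form a closed set that does not contain $\theta_0$. Hence there is $c_0>0$ with
\begin{equation}\label{gap}
\|\theta\|_1\ge\|\theta_0\|_1+2c_0\qquad\text{for all admissible }\theta .
\end{equation}
Put $\xi=z_*$ if $\kappa\ge1$, and $\xi=z_*-t$ if $\kappa=0$. Then $\xi(t,\Jk(u^\dagger+w))=\dk w$. We use the following laws.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Case}&\textbf{Law}&\textbf{Proposition \ref{prop:forcing}}\\
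\midrule
degree $D$, $a<n(1/p-1/D)$&$\eta\xi^D$&(i) with $u=0$, $\varphi=1/\eta$\\
exponential ParFam, $ap<n$&$\eta\exp(\eta\xi)$&(ii)\\
exponential ParFam, $p=q=2$, $a=d/2<s$&$\eta\exp(\eta\xi^3)$&(ii)\\
either type of architecture, $a=0$&$\eta\xi^2$&(iii)\\
\bottomrule
\end{tabular}
\end{center}
By Lemma \ref{lem:degree} or directly from Definition \ref{def:degree}, for a suitable small $\eta$ the law equals $\Sn^\theta$ with $\|\theta\|_1<\|\theta_0\|_1+c_0$. Proposition \ref{prop:forcing} provides $w_k\rightharpoonup0$ in $\cV$ with $E(u^\dagger+w_k,\theta)\to0$. Also $K^m(u^\dagger+w_k)\to y^m$. Letting $k\to\infty$ for fixed $m$, we find
\[
\inf\cF^m\le B+\alpha\|\theta\|_1,\qquad B:=\limsup_k\|u^\dagger+w_k\|_{\cV}^2 .
\]
By \eqref{energy}, every accumulation point $\tilde\theta$ of any sequence of almost minimizers satisfies
\[
\|\tilde\theta\|_1<\|\theta_0\|_1+c_0+\big(B-\|u^\dagger\|_{\cV}^2\big)/\alpha .
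\]
In the first three cases $w_k\to0$ strongly, so the last term vanishes. In the fourth it is at most $c_0$ for large $\alpha$, because $B$ does not depend on $\alpha$. By \eqref{gap}, $\tilde\theta$ is not admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
Write $\mathcal T^m(u)=\mu^m\|K^mu-y^m\|_{\cY}^2+\|u\|_{\cV}^2$. The inequality ``$\ge$'' in \eqref{collapse} is immediate.

For the converse, Lemma \ref{lem:degree} or the skip connection provides $\theta$ arbitrarily close to $\theta_0$ with $\Sn^\theta=\eta z_*^D$ and $\eta>0$. Given a smooth $u$, apply Proposition \ref{prop:forcing}(i) with $\varphi=\eta^{-1}\partial_tu-(\dk u)^D$. No sign condition is needed, as $D$ is odd. Since $\tilde V\hookrightarrow W$, the resulting smooth states $u_k\to u$ satisfy $E(u_k,\theta)\to0$. Hence
\[
\cF^m(u_k,\theta)\to\mathcal T^m(u)+\alpha\|\theta\|_1 .
\]
Smooth functions are dense in $\cV$, by mollification in time and their density in $V$. As $\mathcal T^m$ is continuous, \eqref{collapse} follows. It implies that, for all $(u,\theta)$,
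\begin{equation}\label{excess}
\lambda^mE(u,\theta)+\alpha\big(\|\theta\|_1-\|\theta_0\|_1\big)\le\cF^m(u,\theta)-\inf\cF^m .
\end{equation}

(i) By \eqref{excess}, $\|\theta^m\|_1\to\|\theta_0\|_1$. Since $\theta_0$ is the unique minimizer of $\|\cdot\|_1$ on the closed set $\Theta$, we get $\theta^m\to\theta_0$.

(ii) By \eqref{excess}, a minimizer has $\theta^m=\theta_0$ and zero residual, so $\partial_tu^m=0$. If minimizers exist for infinitely many $m$, complete them to a sequence of almost minimizers. Lemma \ref{lem:basic} then gives $\partial_tu^\dagger=0$.

(iii) The restricted functional is continuous and coercive on a closed finite-dimensional set, so minimizers exist. The states used to prove \eqref{collapse} are smooth. They can thus be approximated by polynomials, uniformly with any fixed number of derivatives. So the restricted minima tend to $\inf\cF^m$, and we conclude from \eqref{excess} as in (i).
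\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conj}]
(i) Here $ap>0=n$, so consistency follows from Theorem \ref{th:general}. For existence, take a minimizing sequence. Along a subsequence we have $u_k\rightharpoonup u$ and $\theta_k\to\theta$, and by the Aubin--Lions lemma $\Jk u_k\to\Jk u$ almost everywhere. The functions $\Sn^{\theta_k}(\cdot,\Jk u_k)$ then converge almost everywhere to $\Sn^\theta(\cdot,\Jk u)$. As differences of time derivatives and residuals, they are bounded in $L^{\min(2,p_0,q)}((0,T)\times\Omega)$. Since this exponent exceeds one, they converge weakly to the same limit. The residuals, being bounded in $\cW$, thus converge weakly in $\cW$ to the residual of $(u,\theta)$. Lower semicontinuity shows that $(u,\theta)$ is a minimizer.

(ii) Apply Proposition \ref{prop:forcing}(i) with $D=3$, $u=0$ and $\varphi=k$, and with $s$ replaced by $\max(s,d)$, so that $n=d$. This gives smooth $u_k\to0$ in $\cV$ with $k^{-1}(\dk u_k)^3\to1$ in distributions. Set all hidden rational functions equal to the constant $1$, and use the skip connection to represent
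\[
\Sn^{\theta_k}=\frac{1+k^{-1}z_*^3}{1+\varepsilon_kz_*^2},
\]
dividing numerator and denominator by $(1+\varepsilon_k^2)^{1/2}$. Each $\dk u_k$ is bounded. So if $\varepsilon_k>0$ tends to zero fast enough, then $\theta_k\in\Theta_1$ and $\Sn^{\theta_k}(\cdot,\Jk u_k)\to2$ in distributions. But $\theta_k$ converges to a point of $\Theta_1$ that represents the constant $1$.

(iii) With $D=3$, the proof of \eqref{collapse} only uses smooth states and parameters that represent $\eta z_*^3$ through the skip connection, with zero hidden numerators. Such a parameter is a limit of points of $\Theta_1$: use $\eta z_*^3/(1+\varepsilon z_*^2)$, normalized as above, and set all hidden rational functions equal to the constant $\varepsilon$. For a fixed smooth state, $\cF^m$ is continuous in $\theta$. Hence restricting to $\Theta_1$ does not change the infimum, and \eqref{excess} applies as before.
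\end{proof}

\end{document}
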